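# Identification, Bounds and Inference for Forced Contact in Sparse Networks under Latent Homophily

Claude

*Autonomous unpublished manuscript*

## Abstract

Policies that act on a social network create ties that would not have formed, while observational data contain only the ties that did. We determine when the effect of such forced contact can be learned from one network and two outcome waves. Actors have i.i.d. types with an unrestricted latent component. Given types, undirected ties form independently with probabilities at most $\kappa/n$, for a known $\kappa$. An outcome depends arbitrarily on the actor's own type and on the number of its alters in each of finitely many observed states.

For risks bounded away from zero and one, the forced-contact risk is consistently estimable if and only if there is no *hidden popularity*: groups that receive the same expected numbers of ties from every relevant type of alter must have the same size. For every local rewiring rule we give bounds that need no sensitivity parameters. For reduced kernels, which include all block models with distinct expected degrees, no use of the whole network can consistently improve them. Finite-sample confidence limits cover all rules simultaneously and attain the bounds asymptotically. For forced contact under a finite-rank kernel without hidden popularity, they do so at the optimal rate $n^{-1/4}$.

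**MSC:** 62D20, 91D30, 62G15, 05C80.

**Keywords:** contagion, homophily, network interventions, partial identification, sparse random graphs.

## 1. Introduction

Much of the interest in contagion comes from the hope of changing outcomes by changing who is in contact with whom. Assigning mentors, mixing classrooms and recommending friends all create ties. Predicting the result from naturally formed ties faces two obstacles. Contagion along those ties is confounded with latent homophily [16], and the dyads that formed ties differ from those that a policy would connect.

Clark [6] separates these obstacles by defining two controlled direct effects (CDEs). The naturally connected CDE concerns dyads that formed ties. The forced-contact CDE concerns all dyads, with the tie set present. He bounds both using sensitivity parameters supplied by the analyst. The second bound also charges for selection into ties, and he advises concentrating on the first target.

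We characterize what a sparse network reveals about the second. We keep Clark's causal diagram and add that types are i.i.d., ties are conditionally independent with probabilities of order $1/n$, and alters in the same observed state act interchangeably. The latent space, the tie probabilities and the response function are unknown and have no parametric form. There are three main results.

1. **An exact criterion.** For risks bounded away from zero and one, forced contact is identified exactly when there is no hidden popularity (Theorem 4.2). Without covariates, and with both baseline outcomes possible for every latent type, the criterion holds for all nonsingular block models, however strong their homophily. It fails when actors have a separate multiplicative sociability effect.
2. **Bounds for every local rewiring.** The bounds are determined by the data. For reduced kernels, every value between them arises from a model that cannot be consistently distinguished from the truth, even using the entire network (Theorem 4.1).
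3. **Optimal inference.** Given a bound on the tie probabilities, one confidence statement covers all rules at every sample size (Theorem 5.1). For identified forced-contact risks under finite-rank kernels its error is of order $n^{-1/4}$, and no uniformly valid limit has a better rate (Theorem 5.2).

Homophily can even help. Section 6 gives two models with the same expected degrees. Forced contact is point identified in the homophilous one, whereas the one without homophily has sharp bounds of width $0.19$.

Earlier point-identification results for peer effects use estimated latent positions or related network controls [1, 11, 13], which require growing degrees. Liu [12], studying treatment effects with confounded links, notes that latent positions cannot be estimated consistently at bounded degree. Egami and Tchetgen Tchetgen [7] identify effects along existing ties with negative controls, assuming a bridge function and completeness. Ogburn et al. [15] allow interventions on ties but exclude latent homophily confounding. We are not aware of an earlier necessary and sufficient condition for learning the effect of new ties under latent homophily.

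Several ingredients are borrowed. Our alter weights play the role of bridge functions in proximal inference [7, 14]. Subgraph counts as moments come from Bickel, Chen and Levina [2]. The algebra of tree functions and its invariant $\sigma$-field come from Grebík and Rocha [9]; see also [10]. Bounds from inequalities that hold at every latent value follow Ver Steeg and Galstyan [17]. The exponent $1/4$ has the same origin as in overfitted mixtures [5].

Section 2 sets out the model and Section 3 defines the targets. Section 4 gives the bounds and the criterion, and Section 5 treats inference. Section 6 works through an example. Proofs are in the Appendix.

## 2. Notation and Setup

Actor $i$ has type $Z_i=(U_i,S_i)$. The latent part $U_i$ takes values in any standard Borel space. The observed state $S_i$ takes values in a finite set $\mathcal S$, each with positive probability. In the contagion problem $S_i=(X_i,Y_i^{t-1})$ collects covariates and the binary baseline outcome.

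Write $1_a(z)$ for the indicator that type $z$ has state $a$. The *profile* $N_i\in\mathbb N^{\mathcal S}$ counts the alters of $i$ in each state, and $e_b$ is the profile with one alter in state $b$.

### 2.1 Sparse networks with two time steps

**Assumption 2.1 (Sparse latent-type model).** Fix a known $\kappa\ge1$ and let $n\ge2\kappa$.

1. The types are i.i.d. with law $\nu$.
2. Given the types, the undirected ties $A_{ij}$ are independent with probabilities $W(Z_i,Z_j)/n$. The kernel $W$ is symmetric and measurable, with $0\le W\le\kappa$.
3. Under profile $m$, actor $i$ has potential outcome $Y_i^t(m)=I\{\zeta_i\le f(Z_i,m)\}$. Here $f$ is measurable with values in $[0,1]$, and the $\zeta_i$ are i.i.d. uniform and independent of types and ties. We observe $Y_i^t=Y_i^t(N_i)$.

This assumption is in force throughout. A *model* is a triple $M=(\nu,W,f)$, and the data are $(A,\mathbf S,\mathbf Y^t)$. As in the diagrams of [6, 16], an alter's latent type has no direct effect on the ego's outcome. We call $f$ *interior* if it is bounded away from $0$ and $1$.

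Some results also use the feature of those diagrams that outcomes do not cause ties.

**Assumption 2.2 (No selection on the baseline outcome).** The state is $S=(X,Y^{t-1})$, the kernel depends on types only through $(U,X)$, and $0<P(Y^{t-1}=1\mid U,X)<1$ almost surely.

Two models are *indistinguishable* if their data laws are mutually contiguous as $n\to\infty$. An estimator that converges in probability to a constant under one then converges to the same constant under the other.

### 2.2 Neighborhoods

Write $(Wg)(z)=\int W(z,z')g(z')\,\nu(dz')$, $\lambda_b=W1_b$ and $\lambda=W1$. Integrals without a stated measure are against $\nu$. In the large-network limit, an actor of type $z$ has profile $k$ with probability
$$
P_k(z)=e^{-\lambda(z)}\prod_b\frac{\lambda_b(z)^{k_b}}{k_b!}.
$$

A *tree* $F$ is a finite rooted tree with vertices labeled by states, taken up to isomorphism. It has $|F|$ vertices, root state $s(F)$, root profile $k(F)$, and subtrees $F_1,\dots,F_d$ at the children of the root.

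Neighborhoods converge to a multitype Poisson branching process [3]. The limiting probability that the radius-$r$ neighborhood of a type-$z$ actor is $F$ is given by $Q_F^0=1_{s(F)}$ and
$$
Q_F^r=c_F\,1_{s(F)}\,e^{-\lambda}\prod_{j=1}^d WQ_{F_j}^{r-1},\qquad r\ge1. \tag{1}
$$
Here $F$ has height at most $r$, and $1/c_F$ is the product of the factorials of the multiplicities among the $F_j$.

## 3. Rewiring Targets

All targets are large-network limits and concern the next outcome wave.

**Definition 3.1 (Local rewiring rule).** A rule of radius $r\ge1$ is an array of real numbers $\pi(m\mid F)$, indexed by profiles and trees of height at most $r$, with $\sum_m|\pi(m\mid F)|\le C|F|$ for some $C$. Its value is
$$
\theta_\pi=\sum_m\int p_m\,f(\cdot,m),\qquad p_m=\sum_F\pi(m\mid F)\,Q_F^r .
$$

If a policy gives an ego with neighborhood $F$ the new profile $m$ with probability $\pi(m\mid F)$, then $\theta_\pi$ is the resulting prevalence. Examples include connecting friends of friends and reshuffling all ties. Signed rules give contrasts between policies.

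**Definition 3.2 (Forced contact).** For ego state $a$ and alter state $b$, let
$$
\theta^{\rm fc}_{a,b}=\int 1_a\sum_kP_k\,f(\cdot,k+e_b).
$$
Divided by $P(S=a)$, this is the risk of an ego in state $a$ who is given one additional alter in state $b$. For $c=(X_i,Y_i^{t-1},X_j)=(a,x)$, the limit of Clark's forced-contact risk ratio is
$$
\mathrm{CRR}^{\rm fc}_{\rm CDE}=\theta^{\rm fc}_{a,(x,1)}\big/\theta^{\rm fc}_{a,(x,0)}.
$$

**Definition 3.3 (Natural contact and tie removal).** Let
$$
\theta^{\rm conn}_{a,(x,y)}=\int 1_a\,(\lambda_{(x,0)}+\lambda_{(x,1)})\sum_kP_k\,f(\cdot,k+e_{(x,y)}),
\qquad
\theta^{\rm del}_{a,b}=\int 1_a\lambda_b\sum_kP_k\,f(\cdot,k).
$$

The identity $\lambda_bP_k=(k_b+1)P_{k+e_b}$ shows that both are values of radius-one rules. The first sets the baseline outcome of one existing alter at a time to $y$. Its ratio between $y=1$ and $y=0$ is the naturally connected CDE. The second removes one existing alter in state $b$ at a time.

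Table 1 previews the results.

**Table 1.** Point identification under Assumptions 2.1 and 2.2, for interior responses.

| Intervention | Identified |
|---|---|
| Forced contact | if and only if there is no hidden popularity |
| Removal of a tie to state $b$ | if and only if $\lambda_b$ is constant within the ego state |
| Any local rule that only adds ties | if there is no hidden popularity |
| Any local rule preserving each ego's degree in each covariate class | for every kernel |
| Any local rule that leaves nobody isolated | if there are no covariates and the kernel is injective |

## 4. Rewiring Bounds

### 4.1 Observable moments

Define tree functions recursively by
$$
t_F=1_{s(F)}\prod_{j=1}^d Wt_{F_j},
$$
and set
$$
\mu_F=\int t_F,\qquad \omega_F=\int e^{-\lambda}\,t_F\,f(\cdot,k(F)).
$$

A *copy* of $F$ is an injective map from its vertices to the actors that preserves states and sends edges to ties. Let $n\widehat\mu_F$ be the number of copies. Let $n\widehat\omega_F$ count the copies whose root has $Y^t=1$ and has no ties other than those to its children.

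**Lemma 4.1 (Moment errors).** In every model and for every $n\ge2\kappa$, the root mean squared errors of $\widehat\mu_F$ and $\widehat\omega_F$ are at most $(4\kappa|F|)^{|F|}/\sqrt n$.

### 4.2 Bounds for a general rule

Hold $(\nu,W)$ fixed, and let $\mathcal F$ be the set of responses $f'$ that have the same moments $\omega_F$ as $f$. Define
$$
\underline\theta_\pi=\inf_{f'\in\mathcal F}\theta_\pi(f'),\qquad
\overline\theta_\pi=\sup_{f'\in\mathcal F}\theta_\pi(f')=-\underline\theta_{-\pi}.
$$
This definition uses the unknown latent distribution and kernel. Both can be eliminated.

**Definition 4.1 (Certificate).** A certificate for $\pi$ is a pair of finitely supported arrays $(g_F)$ and $(h_F)$ such that, in every model and at every type,
$$
\sum_Fh_Ft_F\ \ge\ \sum_m\Big(e^{-\lambda}\sum_{F:\,k(F)=m}g_Ft_F-p_m\Big)_+ . \tag{2}
$$

The array $g$ reweights observed outcomes to imitate the policy. The array $h$ bounds the resulting error by a combination of tree counts.

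Let $\mathcal G_m$ be the linear span of $\{e^{-\lambda}t_F:k(F)=m\}$. Let $\mathcal C$ be the $\sigma$-field generated by the tree functions and the null sets. Call the kernel *reduced* if $Wg$ is $\mathcal C$-measurable for every bounded $g$. A block model whose blocks have distinct expected degrees is reduced, because $\lambda$ is $\mathcal C$-measurable.

**Theorem 4.1 (Rewiring bounds).** For every model and rule, the following hold.

(a) The bounds are attained and depend only on the observable moments:
$$
\underline\theta_\pi=\sup_{\text{certificates}}\ \sum_F(g_F\,\omega_F-h_F\,\mu_F).
$$

(b) The distance from the truth to the lower bound is
$$
\theta_\pi-\underline\theta_\pi=\sum_m\inf_{\gamma\in\mathcal G_m}\int\Big[f(\cdot,m)(p_m-\gamma)_++\{1-f(\cdot,m)\}(\gamma-p_m)_+\Big].
$$

(c) If the kernel is reduced, every point of $[\underline\theta_\pi,\overline\theta_\pi]$ is the value of $\pi$ in a model $(\nu,W,f')$ indistinguishable from $(\nu,W,f)$.

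Part (c) covers every use of the data, including community detection and other global methods. It holds even if the analyst knows $\nu$ and $W$.

### 4.3 Forced-contact target

**Definition 4.2 (Hidden popularity).** There is hidden popularity for $(a,b)$ if some bounded function $\delta$, vanishing outside state $a$, satisfies
$$
1_b\,W\delta=0\ \text{ a.e.},\qquad \int\delta\ne0 .
$$

After scaling, the positive and negative parts of $\delta$ describe two groups of egos. The groups have different sizes, yet every type of alter in state $b$ has the same expected number of ties to each. Seen from those alters, a small sociable group looks like a large unsociable one.

**Theorem 4.2 (Identification of forced contact).** Fix any $\nu$ and $W$, and states $a$ and $b$.

(a) Without hidden popularity for $(a,b)$, the bounds for $\theta^{\rm fc}_{a,b}$ coincide for every $f$.

(b) With hidden popularity for $(a,b)$, every interior $f$ admits an $f'$ such that $(\nu,W,f')$ is indistinguishable from $(\nu,W,f)$ and has a different $\theta^{\rm fc}_{a,b}$. The values $\theta^{\rm fc}_{a,b'}$ for $b'\neq b$ are unchanged.

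Thus, for interior responses, $\mathrm{CRR}^{\rm fc}_{\rm CDE}$ is identified exactly when neither arm has hidden popularity. The theorem does not require a reduced kernel. It also does not require $W>0$, so it covers contact between latent types that never meet naturally.

To see the mechanism, weight each alter $j$ in state $b$ by a combination of tree counts in the part of its neighborhood away from the ego. Let $g(Z_j)$ be the conditional mean of this weight. By the Poisson (Mecke) identity, the ego's outcome times the total weight of its alters has limiting mean
$$
\int1_a\,W(1_bg)\sum_kP_k\,f(\cdot,k+e_b). \tag{3}
$$
This equals $\theta^{\rm fc}_{a,b}$ if the expected total weight $W(1_bg)$ is one for every type of ego. Without hidden popularity, symmetry of ties guarantees that tree counts can approximate this balance. No individual's type is estimated.

**Corollary 4.1 (Standard network models).** Impose Assumption 2.2 without covariates, so that $W$ acts on functions of $U$. There is no hidden popularity in any of the following cases.

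1. $W$ is injective on $L^2$. This includes nonsingular block models, and $W(u,u')=w(u)w(u')e^{-\|u-u'\|^2}$ on $\mathbb R^d$ with $w$ positive and bounded.
2. The expected degree is a positive constant.
3. $W(u,u')=u^\top Bu'$ on the probability simplex, with $B$ and $E(UU^\top)$ nonsingular.

There is hidden popularity if $U=(V,\xi)$ and $W=\xi\xi'W_0(v,v')$, where $\xi$ lies between two positive constants and is not a function of $V$.

When identification fails, the expected degrees limit the damage.

**Corollary 4.2 (Width of the forced-contact bounds).** In every model,
$$
\overline\theta^{\,\rm fc}_{a,b}-\underline\theta^{\rm fc}_{a,b}\le\sum_k\min_{c\in\mathbb R}\int1_aP_k\,|1-c\lambda_b| .
$$
Equality holds if $W$ has rank one and $f\equiv1/2$.

The right side depends only on the joint law of the state and the $\lambda_b$. It is attained under proportional mixing, where there is no homophily.

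### 4.4 Other targets

Under Assumption 2.2, write $d_x(m)=m_{(x,0)}+m_{(x,1)}$ for the number of alters with covariate value $x$.

**Theorem 4.3 (Other rewirings).** Under Assumption 2.2, the bounds for $\pi$ coincide for every $f$ in each of these cases.

(a) $d_x(m)=d_x(k(F))$ for all $x$ whenever $\pi(m\mid F)\ne0$.

(b) $d_x(m)\ge d_x(k(F))$ for all $x$ whenever $\pi(m\mid F)\ne0$, and no pair of states has hidden popularity.

(c) $\pi(0\mid F)=0$ for all $F$, there are no covariates, and $W$ is injective on square-integrable functions of $U$.

Case (a) includes the naturally connected CDE. Removing ties is harder, because it can leave an ego with no alters to carry information about its type.

**Proposition 4.1 (Tie removal).** If $\lambda_b$ is a.e. constant on state $a$, the bounds for $\theta^{\rm del}_{a,b}$ coincide. Otherwise, every model with interior $f$ is indistinguishable from one with a different $\theta^{\rm del}_{a,b}$.

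## 5. Estimation and One-Sided Inference

The analyst need not decide whether there is hidden popularity. For $0<\alpha<1$, put
$$
\varepsilon_F=\Big(\frac{2}{\alpha n}\Big)^{1/2}\big(12\kappa|\mathcal S||F|\big)^{|F|}
$$
and define
$$
L_n(\pi)=\sup_{\text{certificates}}\ \sum_F\Big\{g_F\widehat\omega_F-h_F\widehat\mu_F-(|g_F|+|h_F|)\,\varepsilon_F\Big\}.
$$
The corresponding upper limit is $-L_n(-\pi)$.

**Theorem 5.1 (Simultaneous one-sided limits).** In every model and for every $n\ge2\kappa$,
$$
\mathbb P\{L_n(\pi)\le\underline\theta_\pi\le\theta_\pi\ \text{ for all rules }\pi\}\ge1-\alpha .
$$
For each rule and each $\eta>0$, $\mathbb P\{L_n(\pi)\ge\underline\theta_\pi-\eta\}\to1$, provided $n\alpha\to\infty$. In particular, with $\alpha=1/\log n$, the statistic $L_n(\pi)$ is consistent for $\underline\theta_\pi$ in every model.

A single estimator is therefore consistent wherever the bounds coincide. Since coverage is simultaneous, the policy may be chosen after seeing the data. For a ratio $\theta_{\pi_1}/\theta_{\pi_0}$ with positive denominator, $\sup\{\rho:L_n(\pi_1-\rho\pi_0)>0\}$ is a valid lower limit. Restricting the supremum in $L_n$ to any subset of certificates preserves coverage.

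**Theorem 5.2 (Optimal rate for forced contact).** Fix $\alpha$, and let $\pi$ be the rule with value $\theta=\theta^{\rm fc}_{a,b}$.

(a) Suppose $W$ has finite rank and there is no hidden popularity for $(a,b)$. Then
$$
\mathbb E\{\theta-L_n(\pi)\}_+=O(n^{-1/4}),\qquad \mathbb E\{-L_n(-\pi)-\theta\}_+=O(n^{-1/4}).
$$

(b) Let $M$ be any model with $\sup W<\kappa$ and interior $f$. There is $c>0$ such that, for all large $n$, every lower limit $L_n'$ with coverage at least $1-\alpha$ in all models satisfies
$$
\mathbb P_M\{L_n'\le\theta(M)-cn^{-1/4}\}\ge c .
$$

The constants depend on the model, and the procedure in (a) does not use the rank. Part (b) applies even when $M$ has an Erdős–Rényi network. Hidden popularity of size $n^{-1/4}$ cannot be reliably detected, but it moves the target by the same order.

## 6. Example: Two Networks with the Same Expected Degrees

Take one observed state and two equally common latent types. Table 2 gives two kernels. In both, the expected degrees are $2$ and $4$, so both are reduced.

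**Table 2.** Expected numbers of alters of types (1, 2).

| Kernel | Ego of type 1 | Ego of type 2 |
|---|---|---|
| Homophilous | $(1,\,1)$ | $(1,\,3)$ |
| Proportional mixing | $(2/3,\,4/3)$ | $(4/3,\,8/3)$ |

Under the homophilous kernel, give an alter with $d$ other ties the weight $2-d/2$. Its conditional mean is $g=2-\lambda/2$, which is $1$ for type 1 and $0$ for type 2. Hence $Wg=1$, and (3) equals the forced-contact risk for every response.

Under proportional mixing, take $f\equiv1/2$. Corollary 4.2 gives the exact width
$$
\frac12\sum_{k\ge0}\min\Big\{\frac{e^{-2}2^k}{2\,k!},\frac{e^{-4}4^k}{k!}\Big\}=\frac52e^{-4}+\frac{1-3e^{-2}}4\approx0.194 .
$$
By Theorem 4.1(c), no value between about $0.403$ and $0.597$ can be consistently excluded.

## 7. Discussion

Within the model, extrapolation from natural to forced contact is blocked only by variation in sociability that leaves no trace in the kinds of alters an actor has. The resulting uncertainty is measured by the data and does not have to be supplied as a sensitivity parameter.

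The assumptions matter. Ties are undirected and neighborhoods are asymptotically trees, which excludes strong triadic closure. A forced tie acts like a natural tie to an alter in the same observed state. Actors do not rearrange their other ties in response, although this can matter in practice [4].

Two questions remain open. For kernels that are not reduced, Theorem 4.2 still decides point identification of forced contact, but we do not claim that nontrivial bounds are sharp against global methods. Also, the constants in $L_n$ are very conservative, and we have not given an efficient algorithm for the full supremum.

## Appendix A. Proofs

### A.1 Tree functions

Let $\mathcal A$ be the span of the tree functions. Call a function, defined in every model, *approximable* if for each $\eta>0$ it is within $\eta$ of some finite sum $\sum h_Ft_F$, at every type in every model, with coefficients that do not depend on the model.

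**Lemma A.1.**

(a) $\mathcal A$ is dense in $L^2(\mathcal C)$, and $W$ commutes with $E(\cdot\mid\mathcal C)$.

(b) Each $Q_F^r$ is approximable. For $r\ge1$ it is a uniform limit of elements of $\mathcal G_{k(F)}$.

(c) For every finitely supported $g$, the right side of (2) is approximable.

*Proof.* The product $t_Ft_{F'}$ is zero if the root states differ. Otherwise it is the function of the tree obtained by gluing the roots. Also, $1_aWt_F$ is the function of the tree obtained by attaching $F$ to a new root in state $a$. So $\mathcal A$ is an algebra that contains each $1_a$ and is closed under $W$, and these operations do not depend on the model. Moreover $0\le t_F\le\kappa^{|F|-1}$.

(a) Density follows from the functional monotone class theorem. Thus $L^2(\mathcal C)$ is invariant under the bounded self-adjoint operator $W$, which therefore commutes with the projection onto it.

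(b) Approximable functions are closed under sums, products, $W$ and uniform limits. By the Weierstrass theorem they are closed under composition with continuous functions. Induction in (1) gives the first claim. For the second, replace each $Q^{r-1}_{F_j}$ in (1) by a uniform approximation in $1_{s(F_j)}\mathcal A$.

(c) Dropping a set of entries of $\pi$ changes the right side of (2) by at most the sum of $|\pi(m\mid F)|Q_F^r$ over those entries. The branching process is dominated by one with Poisson($\kappa$) offspring. Hence $\sum_{|F|>v}|F|Q_F^r\to0$ as $v\to\infty$, uniformly over models and types. We may therefore assume that $\pi$ has finite support, and then (b) applies. ∎

### A.2 Indistinguishable responses

**Lemma A.2.** Let $M=(\nu,W,f)$ and $M'=(\nu,W,f')$. Suppose that for every state $a$, every $d\ge0$ and almost every $(z_1,\dots,z_d)$,
$$
\int1_a(z)\,(f'-f)(z,m)\,e^{-\lambda(z)}\prod_{j=1}^dW(z,z_j)\,\nu(dz)=0, \tag{4}
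$$
where $m$ is the profile of $z_1,\dots,z_d$. For each $\eta>0$ there are $\eta'>0$ and $n_0$, depending only on $\eta$ and $\kappa$, such that for $n\ge n_0$ and every data event $E$,
$$
\mathbb P_M(E)<\eta'\quad\Longrightarrow\quad\mathbb P_{M'}(E)<\eta .
$$
In particular, by symmetry, $M$ and $M'$ are indistinguishable.

*Proof.* Put $C_0=8e^{8\kappa}$. For large $n$, split the actors into $\lceil32C_0\kappa^2\rceil$ blocks, each of size at most $n/(16C_0\kappa^2)$. Switch the response from $f$ to $f'$ one block at a time. It suffices to prove the implication for two consecutive laws $\mathbb P$ and $\mathbb P'$, which differ on a block $B$. They give $(\mathbf Z,A)$ the same distribution.

*Step 1: a tilt.* Write $W_{ij}=W(Z_i,Z_j)$, and let $\mathcal P$ be the set of unordered pairs that meet $B$. Define
$$
W^\circ(z,z')=W(z,z')-\lambda(z)-\lambda(z')+\int\lambda,\qquad T=\frac1n\sum_{\mathcal P}W^\circ(Z_i,Z_j).
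$$
Then $|W^\circ|\le2\kappa$, and $W^\circ$ integrates to zero in each argument. We have
$$
\frac1n\sum_{\mathcal P}W_{ij}=T+\frac{n-1}n\sum_{i\in B}\lambda(Z_i)+H,
$$
where $H$ depends only on the types outside $B$. Set
$$
\Lambda=\exp\Big\{-H-\sum_{i\in B}\lambda(Z_i)\Big\}\prod_{\{i,j\}\in\mathcal P:\,A_{ij}=0}(1-W_{ij}/n)^{-1}.
$$

Write the expectation of $\Lambda$ on a single data realization as an integral over the types. The tilt cancels every non-tie factor that involves $B$. So for $i\in B$, the integrand depends on $z_i$ only through
$$
1_{S_i}(z_i)\,f(z_i,N_i)^{Y_i^t}\{1-f(z_i,N_i)\}^{1-Y_i^t}\,e^{-\lambda(z_i)}\prod_{j:\,A_{ij}=1}W(z_i,z_j).
$$
By (4), replacing $f$ with $f'$ here leaves the integral over $z_i$ unchanged. Doing this for each $i\in B$ in turn gives
$$
\mathbb E(\Lambda I_E)=\mathbb E'(\Lambda I_E)\quad\text{for every data event }E. \tag{5}
$$

*Step 2: the tilt is rarely small.* Let $|A|$ be the number of ties. Since $x\le-\log(1-x)\le x+x^2$ on $[0,1/2]$,
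$$
T-\kappa-2\kappa|A|/n\le\log\Lambda\le T+\kappa^2 .
$$
The terms of $T$ are centered and uncorrelated, so $\mathbb ET^2\le2\kappa^2$. Also $\mathbb E|A|\le\kappa n/2$. Hence $\mathbb P'(\Lambda<x)\to0$ as $x\downarrow0$, at a rate that depends only on $\kappa$.

*Step 3: the tilt has a bounded second moment.* Number the actors so that $B$ comes last. Put
$$
G_i(z)=\frac1n\sum_{j<i}W^\circ(z,Z_j),\qquad V_i=\int e^{4G_i}.
$$
Then $T=\sum_{i\in B}G_i(Z_i)$, and $\prod_{i\in B}e^{4G_i(Z_i)}/V_i$ has mean one. The Cauchy–Schwarz inequality gives $(\mathbb Ee^{2T})^2\le\mathbb E\prod_{i\in B}V_i$.

Because $\int G_i=0$ and $|G_i|\le2\kappa$, we have $V_i\le\exp(C_0\int G_i^2)$. By the inequalities of Hölder and Jensen,
$$
\mathbb E\prod_{i\in B}V_i\le\max_i\sup_z\mathbb E\exp\{C_0|B|\,G_i(z)^2\}\le\big(1-8C_0\kappa^2|B|/n\big)^{-1/2}\le\sqrt2 .
$$
The middle inequality holds because $G_i(z)$ is sub-Gaussian with variance proxy $4\kappa^2/n$, by Hoeffding's lemma. Thus $\mathbb E\Lambda^2\le2e^{2\kappa^2}$.

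Finally, (5) gives, for every $x>0$,
$$
\mathbb P'(E)\le\mathbb P'(\Lambda<x)+x^{-1}\{2e^{2\kappa^2}\,\mathbb P(E)\}^{1/2}.
$$
Choose $x$ using Step 2, and then choose $\eta'$. ∎

### A.3 Proofs of the bounds

*Proof of Theorem 4.1.* The set of all responses is convex, and it is compact in the product over $m$ of the weak-* topologies of $L^\infty(\nu)$. Each $\omega_F$ is continuous and affine on it. So is $\theta_\pi$, since $\sum_m\int|p_m|<\infty$. Hence $\theta_\pi(\mathcal F)$ is a closed interval.

Fan's minimax theorem [8] allows a minimum over a compact convex set to be exchanged with a supremum over a convex set, when the objective is continuous and convex in the first variable and concave in the second. Apply it to
$$
\theta_\pi(f')+\sum_Fg_F\{\omega_F(f)-\omega_F(f')\}.
$$
Writing $\gamma_m=e^{-\lambda}\sum_{k(F)=m}g_Ft_F$ and minimizing pointwise over $f'\in[0,1]$ gives
$$
\underline\theta_\pi=\sup_g\Big\{\sum_Fg_F\omega_F-\sum_m\int(\gamma_m-p_m)_+\Big\}. \tag{6}
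$$

By (2), no certificate has a value above (6). Conversely, fix $g$ and $\eta>0$. By Lemma A.1(c), after adding a small constant, there is an $h$ for which (2) holds with slack at most $\eta$. This proves (a).

For (b), subtract (6) from $\theta_\pi$ and use $\sum_Fg_F\omega_F=\sum_m\int\gamma_mf(\cdot,m)$. The infimum separates over $m$. The restriction to finite support is harmless, because the term with $\gamma_m=0$ is at most $\int|p_m|$, which is summable.

For (c), let $f'\in\mathcal F$ and $m=e_{b_1}+\dots+e_{b_d}$. Equality of the moments says that
$$
\int1_a\,(f'-f)(\cdot,m)\,e^{-\lambda}\prod_{j=1}^dW(1_{b_j}g_j)=0 \tag{7}
$$
for all $g_j\in\mathcal A$. Since $\|Wg\|_\infty\le\kappa\|g\|_2$, Lemma A.1(a) extends (7) to bounded $\mathcal C$-measurable $g_j$.

For a reduced kernel, $Wg=E(Wg\mid\mathcal C)=WE(g\mid\mathcal C)$. So (7) holds for all bounded $g_j$. By Fubini's theorem, the left side of (4) is orthogonal to all bounded product functions of $(z_1,\dots,z_d)$, and hence vanishes almost everywhere. Lemma A.2 completes the proof. ∎

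For the identification results, let $\mathcal N_m$ be the set of bounded $\mathcal C$-measurable functions orthogonal to $\mathcal G_m$.

**Lemma A.3.**

(a) Suppose $1_{s(F)}\mathcal N_m\subseteq\mathcal N_{k(F)}$ whenever $\pi(m\mid F)\neq0$. Then the bounds for $\pi$ coincide.

(b) A bounded $\mathcal C$-measurable $\Delta$ lies in $\mathcal N_{k+e_b}$ if and only if $1_bW(\Delta\gamma)=0$ a.e. for every $\gamma\in\mathcal G_k$.

*Proof.* (a) For $f'\in\mathcal F$, the function $\Delta_m=E\{(f'-f)(\cdot,m)\mid\mathcal C\}$ lies in $\mathcal N_m$. Since each $Q_F^r$ is $\mathcal C$-measurable,
$$
\theta_\pi(f')-\theta_\pi(f)=\sum_{m,F}\pi(m\mid F)\int1_{s(F)}\Delta_mQ_F^r .
$$
Every term vanishes by the hypothesis and Lemma A.1(b).

(b) The space $\mathcal G_{k+e_b}$ is spanned by the products $\gamma\,W(1_bg)$ with $\gamma\in\mathcal G_k$ and $g\in\mathcal A$. By symmetry of $W$,
$$
\int\Delta\gamma\,W(1_bg)=\int g\,1_bW(\Delta\gamma).
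$$
By Lemma A.1(a), the function $1_bW(\Delta\gamma)$ is $\mathcal C$-measurable. It is therefore orthogonal to $\mathcal A$ exactly when it is zero. ∎

*Proof of Theorem 4.2.* (a) Let $\Delta\in\mathcal N_{k+e_b}$ and $\gamma\in\mathcal G_k$. Then $1_a\gamma\in\mathcal G_k$, so $\delta=1_a\Delta\gamma$ satisfies $1_bW\delta=0$ by Lemma A.3(b). Absence of hidden popularity gives $\int\delta=0$. Thus
$$
1_a\mathcal N_{k+e_b}\subseteq\mathcal N_k\quad\text{for all }k, \tag{8}
$$
and Lemma A.3(a) applies.

(b) Take $\delta$ from Definition 4.2. Set $f'(\cdot,e_b)=f(\cdot,e_b)+c\,\delta e^\lambda$, and leave the other profiles unchanged. For small $c>0$ this is a valid response. Condition (4) reduces to $1_bW\delta=0$, so Lemma A.2 applies. The target $\theta^{\rm fc}_{a,b}$ changes by $c\int\delta\ne0$. The targets with $b'\ne b$ do not involve the profile $e_b$. ∎

*Proof of Corollary 4.1.* Suppose $1_bW\delta=0$, and put $\bar\delta=E(\delta\mid U)$. The function $W\delta=W\bar\delta$ depends only on $u$, and state $b$ has positive probability given $U$. Hence $W\bar\delta=0$. We show that $\int\bar\delta=0$ in each case.

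1. Here $\bar\delta=0$. The Gaussian example is injective because its Fourier transform is positive: $\int\bar\delta\,W\bar\delta=0$ forces the signed measure $w\bar\delta\,d\nu$ to vanish.
2. Here $0=\int W\bar\delta=\lambda\int\bar\delta$.
3. Nonsingularity gives $E(U\bar\delta)=0$, and the coordinates of $U$ sum to one.

For the last claim, take $\delta=1_a\{1-E(\xi\mid V,S)/\xi\}$. Then $E(\delta\xi\mid V,S)=0$, so $W\delta=0$. By Assumption 2.2, $\xi$ is not a function of $V$ within state $a$. The strict Jensen inequality then gives $\int\delta<0$. ∎

*Proof of Corollary 4.2.* Apply Theorem 4.1(b) to $\pi$ and $-\pi$ and add. The width is at most $\sum_m\inf_{\gamma\in\mathcal G_m}\int|p_m-\gamma|$, with equality if $f\equiv1/2$. Here $p_{k+e_b}=1_aP_k$, and $1_aP_k\lambda_b\in\mathcal G_{k+e_b}$. If $W$ has rank one, this function spans $1_a\mathcal G_{k+e_b}$. ∎

*Proof of Theorem 4.3.* Under Assumption 2.2, any function $W\delta$ depends only on $(u,x)$. It therefore vanishes a.e. on state $(x,0)$ exactly when it does on $(x,1)$. By Lemma A.3(b), $\mathcal N_m$ depends on $m$ only through the totals $d_x(m)$. Lemma A.3(a) gives (a).

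For (b), sum (8) over $a$ to get $\mathcal N_{k+e_b}\subseteq\mathcal N_k$ for all $k$ and $b$, and argue as for (a).

For (c), note first that $\lambda>0$ a.e., since $W$ annihilates the indicator of $\{\lambda=0\}$. By Assumption 2.2 every $\lambda_b$, and so every $P_k$, is positive a.e. Let $\Delta\in\mathcal N_{k+e_b}$. Lemma A.3(b) with $\gamma=1_aP_k$ gives $W(1_aP_k\Delta)=0$. Injectivity gives $E(1_aP_k\Delta\mid U)=0$, and hence $1_a\Delta=0$ for each $a$. So $\mathcal N_m=\{0\}$ for all $m\ne0$, and Lemma A.3(a) applies. ∎

*Proof of Proposition 4.1.* If $\lambda_b$ is constant on state $a$, then $p_k=1_a\lambda_bP_k\in\mathcal G_k$, and Theorem 4.1(b) applies.

Otherwise let $\delta=1_a\{\lambda_b-E(\lambda_b\mid S=a)\}$, and add $c\,\delta e^\lambda$ to $f(\cdot,0)$ for a small $c>0$. Condition (4) reduces to $\int\delta=0$, so Lemma A.2 applies. The target changes by $c\int\delta^2>0$. ∎

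### A.4 One-sided inference

*Proof of Lemma 4.1.* Let $v=|F|$. We treat $\widehat\omega_F$. For $\widehat\mu_F$, omit the outcome and the non-tie factors.

*Bias.* Fix an injection and the types of its $v$ actors, with root type $z$. The root has no further ties with probability
$$
\{1-\lambda(z)/n\}^{n-v}\prod_j\{1-W(z,z_j)/n\},
$$
where $j$ ranges over the vertices at depth at least two. This is within $3v\kappa^2/n$ of $e^{-\lambda(z)}$. The number of injections lies between $n^v(1-v^2/n)$ and $n^v$, and $t_F\le\kappa^{v-1}$. Hence
$$
|\mathbb E\widehat\omega_F-\omega_F|\le4v^2\kappa^{v+1}/n .
$$
The bound also holds when $n<v$, since then $\widehat\omega_F=0$.

*Second moment.* Consider first two disjoint injections, with root types $z$ and $z'$. For an upper bound, keep only the non-tie conditions that involve the other $n-2v$ actors. Their probability is
$$
\Big[\int\{1-W(z,\cdot)/n\}\{1-W(z',\cdot)/n\}\Big]^{n-2v}\le e^{-\lambda(z)-\lambda(z')}+5v\kappa^2/n .
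$$
So disjoint pairs contribute at most $\omega_F^2+5v\kappa^{2v}/n$ to $\mathbb E\widehat\omega_F^2$.

Two overlapping copies form a connected graph on $w\le2v-1$ actors. It is present with probability at most $(\kappa/n)^{w-1}$. There are at most $(v+1)^v$ overlap patterns, each with at most $n^w$ placements. So overlapping pairs contribute at most $(v+1)^v\kappa^{2v}/n$.

Since $\omega_F\le\kappa^{v-1}$, these bounds combine to give
$$
\mathbb E(\widehat\omega_F-\omega_F)^2\le\frac{\kappa^{2v}\{5v+(v+1)^v+8v^2\}}{n}\le\frac{(4\kappa v)^{2v}}{n}. \qquad∎
$$

*Proof of Theorem 5.1.* There are at most $(4|\mathcal S|)^v$ trees with $v$ vertices. By Lemma 4.1 and Markov's inequality, each of their two moment errors exceeds $\varepsilon_F$ with probability at most $(\alpha/2)(3|\mathcal S|)^{-2v}$. So all errors are within tolerance, except with probability at most $\alpha\sum_{v\ge1}(4/9)^v<\alpha$. On that event, Theorem 4.1(a) gives $L_n(\pi)\le\underline\theta_\pi$ for all $\pi$.

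For the second claim, fix a certificate whose value is within $\eta/2$ of $\underline\theta_\pi$. It involves finitely many trees, and their errors and tolerances tend to zero in probability. ∎

*Proof of Theorem 5.2(a).* The space $\{1_aW(1_bg):g\in\mathcal A\}$ is finite-dimensional. Let $\delta$ be the residual of $1_a$ after $L^2$ projection onto it. Then $\delta$ is bounded, $\mathcal C$-measurable and supported on state $a$. As in Lemma A.3(b), $1_bW\delta=0$. Absence of hidden popularity gives $\int\delta^2=\int\delta=0$.

So there is a fixed combination $g$ of tree functions for which $\rho=W(1_bg)$ equals one a.e. on state $a$ in the true model. The same coefficients define $\rho$ in every model.

For an integer $D$, take $\gamma_{k+e_b}=1_aP_k\rho$ when $\sum_{b'}k_{b'}\le D$, and $\gamma_m=0$ otherwise. Let $\tau_D=\kappa^{D+1}/(D+1)!$, which bounds the Poisson tail beyond $D$. In every model and for every $\epsilon>0$,
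$$
\sum_m|\gamma_m-p_m|\le\tau_D+1_a|\rho-1|\le\tau_D+\epsilon+\frac{1_a(\rho-1)^2}{4\epsilon}.
$$
The right side is a combination of a fixed finite set of tree functions. Together with $\pm\gamma$ it gives a certificate for $\pm\pi$. In the true model, this certificate has value at least $\pm\theta-\epsilon-2\tau_D$.

Each moment error has expected absolute value at most $\varepsilon_F$. So both expectations in the theorem are at most
$$
\epsilon+2\tau_D+2\sum_F(|g_F|+|h_F|)\,\varepsilon_F .
$$
For $\epsilon\le1$, the $h$ terms are $O(n^{-1/2}/\epsilon)$. If $k$ has total degree $d$, the trees in $\gamma_{k+e_b}$ have at most $d+v_0$ vertices for a fixed $v_0$, and coefficients $O(1/\prod_{b'}k_{b'}!)$. Hence the $g$ terms are at most
$$
Cn^{-1/2}\sum_{d\le D}\frac{|\mathcal S|^d}{d!}\{12\kappa|\mathcal S|(d+v_0)\}^{d+v_0}\le C_1^{D+1}n^{-1/2}
$$
for a constant $C_1>1$. Take $\epsilon=n^{-1/4}$ and $D=\lfloor\log n/(4\log C_1)\rfloor$. Then $\tau_D$ decays faster than any power of $n$, and the other terms are $O(n^{-1/4})$. ∎

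*Proof of Theorem 5.2(b).* Let $\epsilon=n^{-1/4}$. Form a model $M_1$ by adding an independent fair sign $\xi$ to the latent type, keeping $f$, and using the kernel $(1+\epsilon\xi)(1+\epsilon\xi')W$. This kernel is at most $\kappa$ for large $n$. The expected profile is multiplied by $1+\epsilon\xi$. The Poisson mass function has a second derivative in this multiplier that is bounded in $\ell^1$, and $E\xi=0$. Hence $\theta(M_1)=\theta(M)+O(\epsilon^2)$.

*Comparing $M_1$ with $M$.* Condition on the original types. Write $q_{ij}=W_{ij}/n$ and $u_{ij}=(1+\epsilon\xi_i)(1+\epsilon\xi_j)-1$, and define $u'_{ij}$ from an independent copy of the signs. The likelihood ratio of the network has second moment
$$
E\prod_{i<j}\Big(1+\frac{q_{ij}}{1-q_{ij}}u_{ij}u'_{ij}\Big)\le Ee^{R},\qquad R=\sum_{i<j}\frac{q_{ij}}{1-q_{ij}}u_{ij}u'_{ij}.
$$
The variable $R$ has mean zero. Changing one actor's two signs changes it by at most $36\kappa\epsilon^2$. The bounded-differences bound on moment generating functions gives
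$$
Ee^R\le\exp\{n(36\kappa\epsilon^2)^2/8\}=e^{162\kappa^2}.
$$
Given the network and the original types, outcomes have the same law in both models. So for every data event $E$,
$$
\mathbb P_{M_1}(E)\le e^{81\kappa^2}\,\mathbb P_M(E)^{1/2}. \tag{9}
$$

*Moving the target.* Form $M_2$ from $M_1$ by adding
$$
c_0\,1_a(z)\,\frac{\xi\,e^{\epsilon\xi\lambda(z)}}{1+\epsilon\xi}
$$
to the response at profile $e_b$. For a small fixed $c_0>0$, the response stays in $[0,1]$. Condition (4) holds for $M_1$ and $M_2$, because its integrand is $\xi$ times a function that does not involve $\xi$. Moreover,
$$
\theta(M_2)-\theta(M_1)=-\frac{c_0\,\epsilon}{1-\epsilon^2}\int1_ae^{-\lambda}.
$$
So $\theta(M_2)\le\theta(M)-c_1n^{-1/4}$ for some $c_1>0$ and all large $n$.

Coverage under $M_2$ gives the event $E=\{L_n'\le\theta(M)-c_1n^{-1/4}\}$ probability at least $1-\alpha$ under $M_2$. The constants in Lemma A.2 do not depend on the model, so $\mathbb P_{M_1}(E)$ is bounded away from zero. By (9), so is $\mathbb P_M(E)$. ∎

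## References

[1] Auerbach, E. (2022). Identification and estimation of a partially linear regression model using network data. *Econometrica* **90**, 347–365.

[2] Bickel, P. J., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* **39**, 2280–2301.

[3] Bollobás, B., Janson, S. and Riordan, O. (2007). The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* **31**, 3–122.

[4] Carrell, S. E., Sacerdote, B. I. and West, J. E. (2013). From natural variation to optimal policy? The importance of endogenous peer group formation. *Econometrica* **81**, 855–882.

[5] Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* **23**, 221–233.

[6] Clark, D. A. (2026). Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197.

[7] Egami, N. and Tchetgen Tchetgen, E. J. (2024). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. *J. R. Stat. Soc. Ser. B* **86**, 487–511.

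[8] Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39**, 42–47.

[9] Grebík, J. and Rocha, I. (2022). Fractional isomorphism of graphons. *Combinatorica* **42**, 365–404.

[10] Hladký, J., Hng, E. K. and Limbach, A. M. (2024). Graphon branching processes and fractional isomorphism. Preprint.

[11] Johnsson, I. and Moon, H. R. (2021). Estimation of peer effects in endogenous social networks: control function approach. *Rev. Econ. Stat.* **103**, 328–345.

[12] Liu, L. (2026). Identification and estimation of treatment effects from network data with confounded social links. arXiv:2610.14527.

[13] McFowland III, E. and Shalizi, C. R. (2023). Estimating causal peer influence in homophilous social networks by inferring latent locations. *J. Amer. Statist. Assoc.* **118**, 707–718.

[14] Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* **105**, 987–993.

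[15] Ogburn, E. L., Sofrygin, O., Díaz, I. and van der Laan, M. J. (2024). Causal inference for social network data. *J. Amer. Statist. Assoc.* **119**, 597–611.

[16] Shalizi, C. R. and Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. *Sociol. Methods Res.* **40**, 211–239.

[17] Ver Steeg, G. and Galstyan, A. (2013). Statistical tests for contagion in observational social network studies. In *Proceedings of AISTATS 2013*.
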